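# Monitoring for Weak, Late and Gradual Shifts: Sharp Delays for Conditional Conformal Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional conformal test martingales monitor a data stream against a reference dataset and keep the probability of ever raising a false alarm below $\alpha$. For a shift of strength $\Delta$ after $t_0$ rounds, Liu, Prinster and Orabona bounded the expected delay by roughly $20\Delta^{-2}[\ln(t_0/\alpha)+4\ln(1/\Delta)]$. We prove the finite-sample bound $(H+\frac12\ln H+12)/I(\Delta)$, where $I(\Delta)\ge6\Delta^2$ and $H$ is, to first order, $\ln(1/\alpha)+\ln(1+t_0\Delta^2)+\ln\ln(1/\Delta)$. It is at least 50 times smaller for all parameter values, and the detector processes $T$ rounds in $O(T\ln^{3/2}T)$ time instead of $O(T^2\ln T)$. We then give an integral test that determines the achievable delays up to an additive $O(\Delta^{-2})$, uniformly in $t_0$, $\Delta$ and $\alpha\le1/2$. For late shifts, the optimal cost is $\ln t_0+\frac32\ln\ln t_0$ nats to second order, and it is attained with a reference dataset of fixed size. Finally, we cover gradual shifts of unknown concave shape, for which the optimal second-order term has order $H^{1/5}$.

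## 1 Introduction

A monitor for a deployed model does not know when the inputs will shift, how large the shift will be, or whether it will arrive all at once. If false alarms must remain unlikely over an unbounded horizon, each of these unknowns uses part of the error budget and lengthens the delay. This paper determines by how much.

Conditional conformal test martingales (Shaer et al., 2026) bet on the rank of each new score within a fixed reference dataset, and pay a penalty for the estimation error of that dataset. Liu, Prinster and Orabona (2026) choose the bets with restarting universal portfolios. For a shift of signal strength $\Delta$ after round $t_0$, their Theorem 4.1 and Corollary 4.2 bound the expected delay by

$$
\frac1{\Delta^2}\Big[20\ln\frac{t_0+3}{\alpha}+40\ln\ln(t_0+3)+40\ln\frac{40}{\Delta^2}+192\Big].\tag{1}
$$

They also show that the order $\ln t_0$ is necessary. This leaves open the leading constant, the joint dependence on $t_0$ and $\Delta$, and whether the penalty must be paid forever. They list gradual shifts as future work.

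Our contributions are as follows.

- **A sharper delay bound.** In the same setting, we replace the constant $20$ by $1/6$, the term $\ln t_0$ by $\ln(1+t_0\Delta^2)$, and $\ln(1/\Delta)$ by $\ln\ln(1/\Delta)$. For late shifts, the penalty disappears from the bound (Theorem 4.2).
- **Optimality jointly in time and strength.** An integral test characterizes the achievable delays up to a bounded number of nats, even among detectors that know the null distribution. The error stays bounded as $t_0\to\infty$ and $\Delta\to0$ at a fixed level $\alpha$ (Theorem 4.3 and Corollary 4.4).
- **Gradual shifts.** One detector handles every concave drift, and its second-order term has the optimal order (Theorem 4.5).
- **Nearly linear time.** The detector for abrupt shifts needs $O(\ln^{3/2}t)$ operations in round $t$ (Section 3.2).

**Abbreviated Related Work.** The closest results, apart from (1), are those of Bhattacharyya and Ramdas (2026) and Saha and Ramdas (2026). Both obtain first-order optimal asymptotic delays, with constant $1/\mathrm{KL}(Q\|P)$, for a fixed pair of unknown laws. The former restart conformal martingales, as we do for our rank scores. The lower bound of the latter already counts the shift time in units of the delay. Our bounds are finite-sample, hold uniformly as the shift vanishes, and resolve the lower-order terms. Tartakovsky (2006) and Golubev and Safarian (2018) study anytime false-alarm control with known laws. Kuang and Xia (2026) study a fixed reference dataset under marginal validity.

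Several ingredients are classical. For tests without a change point, the term $\frac12\ln H$ appears in Pollak and Siegmund (1975) and Pollak (1978), and $\ln\ln(1/\Delta)$ appears in Farrell (1964) and Robbins and Siegmund (1974). Scale-dependent thresholds follow Dümbgen and Spokoiny (2001), and geometric restart grids follow Daniely et al. (2015). Our lower bound is in the spirit of the coding bound of Rissanen (1984) and the integral test of Chung, Erdős and Sirao (1959). Its new step is a deterministic count of the pairs of shift times and strengths that can explain one sample path.

## 2 Penalized Betting with Exponential Returns

This section fixes the problem and describes the bets. Proofs are in Appendix A. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Problem Setup

The reference dataset $\mathcal D_0$ has $n$ i.i.d. draws from an unknown law $P$ with continuous CDF $F$, and $\hat F_0$ is its empirical CDF. A band width $\epsilon:[0,1]\to[0,1]$ is chosen so that

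$$|\hat F_0(x)-F(x)|\le\epsilon(\hat F_0(x))\quad\text{for all }x$$

with probability at least $1-\delta$. Let $\mathcal G$ be the set of datasets for which this holds, and let $\bar\epsilon:=\sup\epsilon$.

The stream $X_1,X_2,\dots$ is independent of $\mathcal D_0$. Under $H_0$ it is i.i.d. from $P$. Under $H_1$ the observations are independent, with law $P$ up to round $t_0\ge0$ and law $Q$ afterwards. Put $\mathcal F_t:=\sigma(\mathcal D_0,X_1,\dots,X_t)$ and $\hat p_t:=\hat F_0(X_t)$. An alarm time $\tau$ must satisfy $\mathbb P_{H_0}\{\tau<\infty\mid\mathcal D_0\}\le\alpha$ for all $\mathcal D_0\in\mathcal G$.

The *signal strength* used in (1) and the *effect* of the shift are

$$
\Delta_Q:=\big|\mathbb E_Q[\hat p_t-\tfrac12\mid\mathcal D_0]\big|-\mathbb E_Q[\epsilon(\hat p_t)\mid\mathcal D_0],\qquad \mu_Q:=\big|\mathbb E_QF(X)-\tfrac12\big|.
$$

On $\mathcal G$, the band gives $\mu_Q-2\bar\epsilon\le\Delta_Q\le\mu_Q$.

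### 2.2 Four Scores

We bet on two penalized scores and two sequential rank scores:

$$
Z^1_t:=\hat p_t-\tfrac12-\epsilon(\hat p_t),\qquad Z^2_t:=\tfrac12-\hat p_t-\epsilon(\hat p_t),
$$

$$
Z^3_t:=\frac1{2t}\sum_{v<t}\operatorname{sign}(X_t-X_v),\qquad Z^4_t:=-Z^3_t.
$$

A bet $\lambda\in[0,16]$ on a score $Z$ multiplies the wealth by $e^{\lambda Z-\psi(\lambda)}$, where

$$\psi(\lambda):=\ln\int_0^1e^{\lambda(x-1/2)}dx=\ln\frac{\sinh(\lambda/2)}{\lambda/2}.$$

Let $\bar\Delta:=\psi'(16)>7/16$. For a score with mean $\Delta\in[0,\bar\Delta]$, the best bet and its growth rate are

$$\lambda(\Delta):=(\psi')^{-1}(\Delta),\qquad I(\Delta):=\lambda(\Delta)\Delta-\psi(\lambda(\Delta)).$$

Define the law $Q_\Delta$ by $dQ_\Delta/dP=\exp\{\lambda(\Delta)(F-\frac12)-\psi(\lambda(\Delta))\}$. It has effect $\Delta$, and $\mathrm{KL}(Q_\Delta\|P)=I(\Delta)$. Our lower bounds use these laws.

**Lemma 2.1.** *On $[0,16]$ we have $c\le\psi''\le1/12$. For $\Delta\in[0,\bar\Delta]$, $\lambda=\lambda(\Delta)$ and $\eta\in[0,1]$,*

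$$12\Delta\le\lambda\le37\Delta,\qquad6\Delta^2\le I(\Delta)\le\min\{2,\lambda^2/24\},$$

$$(1-\eta)\lambda\Delta-\psi((1-\eta)\lambda)\ge(1-\eta^2)I(\Delta).$$

## 3 Restarting at Every Scale

**Intuition.** Suppose that an alarm requires $r$ nats of evidence. Starting $1/I(\Delta)$ rounds late loses one nat. By Lemma 2.1, a relative error of $r^{-1/2}$ in the bet also loses about one nat. We therefore restart small bets rarely, and use about $\sqrt r$ bets per octave. Proofs are in Appendix B.

### 3.1 Accounts and Allocations

An *account* holds cash through some round $s$ and then places deterministic bets $\lambda_1,\lambda_2,\dots\in[0,16]$. An *allocation* gives weights $\pi$, of sum at most one, to countably many accounts. Its test is

$$
M^i_t:=\sum_{\text{accounts with }s<t}\pi\exp\Big\{\sum_{u=1}^{t-s}\big(\lambda_uZ^i_{s+u}-\psi(\lambda_u)\big)\Big\},\qquad\tau:=\inf\Big\{t:\max_{i\le4}M^i_t\ge\frac4\alpha\Big\}.\tag2
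$$

**Definition 3.1.** Let $\Delta\in(0,\bar\Delta]$. An allocation *serves* $(t_0,\Delta)$ *at cost* $r\ge4$ if it has an account with a constant bet $\lambda$ such that

$$t_0\le s\le t_0+3/I(\Delta),\qquad(1-r^{-1/2})\lambda(\Delta)\le\lambda\le\lambda(\Delta),\qquad\pi\ge4e^{-r}/\alpha.$$

**Lemma 3.2 (From cost to delay).** *Suppose the allocation serves $(t_0,\Delta)$ at cost $r$.*

*(a) Under any law of the stream for which some $i\in\{1,2\}$ satisfies $\mathbb E[Z^i_t\mid\mathcal F_{t-1}]\ge\Delta-\Delta/(13r)$ for all $t>t_0$,*

$$\mathbb E[(\tau-t_0)_+\mid\mathcal F_{t_0}]\le(r+11)/I(\Delta).$$

*(b) If $\alpha\le1/2$, $\mathcal D_0\in\mathcal G$, $\mu_Q\ge\Delta$ and $t_0\Delta^2\ge r^2$, then*

$$\mathbb E_{H_1}[(\tau-t_0)\wedge t_0\mid\tau>t_0,\mathcal D_0]\le\frac{r+C}{I(\Delta)},\qquad\mathbb P_{H_1}\{\tau>2t_0\mid\tau>t_0,\mathcal D_0\}\le Ce^{-c\Delta^2t_0}.$$

**A Multiscale Allocation.** For $k\ge1$, let $b_k:=2^{4-k}$ and $h_k:=\lceil4^{k-2}\rceil$. For $j\ge1$, the *block* $(k,j)$ consists of the pairs $(t_0,\Delta)$ with $b_k<\lambda(\Delta)\le2b_k$ and $(j-1)h_k\le t_0<jh_k$. On this block, Lemma 2.1 gives

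$$1/86\le\Delta^2h_k\le1,\qquad I(\Delta)h_k\le3.\tag3$$

Let $\varphi(x):=\ln x+\ln\ln x+2\ln\ln\ln x$, and set

$$H_{kj}:=\ln(4/\alpha)+\varphi(j+16)+\varphi(k+16),\qquad r_{kj}:=H_{kj}+\tfrac12\ln H_{kj}+1.$$

Let $G_{kj}$ be the smallest power of two that is at least $\sqrt{r_{kj}}$. Block $(k,j)$ receives the constant-bet accounts

$$s=jh_k,\qquad\lambda=b_k\Big(1+\frac g{G_{kj}}\Big),\qquad\pi=\frac{e^{-\varphi(j+16)-\varphi(k+16)}}{G_{kj}},\qquad g=0,\dots,G_{kj}-1.\tag4$$

Our bounds are stated in terms of

$$
H(t_0,\Delta):=\ln\frac4\alpha+\varphi(17+86t_0\Delta^2)+\varphi\Big(18+\log_2\frac1\Delta\Big),\qquad L:=H+\tfrac12\ln H.
$$

**Lemma 3.3.** *The weights (4) sum to at most one. Each pair in block $(k,j)$ is served at cost $r_{kj}\le L(t_0,\Delta)+1$, and $9\le H_{kj}\le H(t_0,\Delta)\le H_{kj}+C$.*

### 3.2 Efficient Implementation

Accounts with the same bet can be merged. Let $\pi(s,\lambda)$ be the weight in (4) with start $s$ and bet $\lambda$, or zero if there is no such account.

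> **Algorithm 1: Multiscale restarting test.** Start with $B^i(\lambda)=0$. In each round $t$:
>
> 1. Observe $X_t$ and compute $Z^1_t,\dots,Z^4_t$.
> 2. For each $i$ and each bet $\lambda$ of an account with $s<t$, set $B^i(\lambda)\leftarrow\big(B^i(\lambda)+\pi(t-1,\lambda)\big)e^{\lambda Z^i_t-\psi(\lambda)}$.
> 3. Reject $H_0$ if $\sum_\lambda B^i(\lambda)\ge4/\alpha$ for some $i$.

Only $O(\ln t)$ octaves have $h_k<t$. The grids within an octave are nested, so each octave has $O(\sqrt{\ln(t/\alpha)})$ active bets. The rank score takes $O(\ln t)$ operations with a balanced search tree. For fixed $\alpha$ and $n$, the first $T$ rounds therefore take $O(T\ln^{3/2}T)$ operations and $O(T)$ memory. The implementation of Liu et al. takes $O(T^2\ln T)$ and $O(T^2)$.

## 4 Statistical Guarantees

Proofs for this section are in Appendix C.

**False-Alarm Control.** Validity does not depend on the choice of accounts.

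**Proposition 4.1.** *For every allocation and every $\mathcal D_0\in\mathcal G$, the test (2) satisfies $\mathbb P_{H_0}\{\tau<\infty\mid\mathcal D_0\}\le\alpha$.*

**Detection Delay.** Part (a) of the next theorem has the same hypotheses as (1).

**Theorem 4.2.** *Let $\tau$ be the alarm time of Algorithm 1, let $t_0\ge0$, and write $L=L(t_0,\Delta)$.*

*(a) If $\Delta:=\min\{\Delta_Q,\bar\Delta\}>0$, then*

$$\mathbb E_{H_1}[(\tau-t_0)_+\mid\mathcal F_{t_0}]\le\frac{L+12}{I(\Delta)}\le\frac{L+12}{6\Delta_Q^2}.$$

*The right-hand side is at most $1/50$ of (1) evaluated at $\Delta_Q$.*

*For the next two parts, let $\mathcal D_0\in\mathcal G$ and $\Delta:=\min\{\mu_Q,\bar\Delta\}>0$.*

*(b) If $\bar\epsilon\le\Delta/(26(L+1))$, the first inequality in (a) holds with this $\Delta$.*

*(c) If $\alpha\le1/2$ and $t_0\Delta^2\ge(L+1)^2$, then for any band width,*

$$\mathbb E_{H_1}[(\tau-t_0)\wedge t_0\mid\tau>t_0,\mathcal D_0]\le\frac{L+C}{I(\Delta)}.$$

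For $\alpha=0.05$, $\Delta_Q=0.1$ and $t_0=4000$, part (a) gives fewer than 570 rounds, while (1) gives about 83,000. Part (c) also covers shifts with $\Delta_Q\le0$, to which (1) does not apply.

Theorem 4.1 of Liu et al. allows arbitrary start weights $(\pi_s)$, and so does our construction. Replacing $e^{-\varphi(j+16)}$ by $\sum_{(j-1)h_k<s\le jh_k}\pi_s$ throughout gives the displayed bound in (a), with $\ln(1/\pi_{t_0+1})$ as the first $\varphi$-term of $H$.

**Unavoidable Costs.** Fix $P$. A *competitor* is any stopping time $\tau'$ with $\mathbb P_{H_0}\{\tau'<\infty\}\le\alpha$ for this one $P$. It may know $P$ and may use randomness independent of the stream. Write

$$d_{\tau'}(t_0,\Delta):=\mathbb E_{H_1}[\tau'-t_0\mid\tau'>t_0]\qquad\text{for }Q=Q_\Delta.$$

The unconditional delay $\mathbb E_{H_1}(\tau'-t_0)_+$ lies between $(1-\alpha)d_{\tau'}$ and $d_{\tau'}$.

Call a measurable function $\ell:[0,\infty)\times(0,\bar\Delta]\to[1,\infty)$ *$K$-regular* if it is nondecreasing in $t$, and $|\ell(t,\Delta)-\ell(t',\Delta')|\le K$ whenever $|t-t'|\le\Delta^{-2}$ and $\Delta/2\le\Delta'\le\Delta$. Define

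$$\mathcal K(\ell):=\int_0^{\bar\Delta}\!\!\int_0^\infty\Delta\sqrt{\ell(t,\Delta)}\,e^{-\ell(t,\Delta)}\,dt\,d\Delta.$$

**Theorem 4.3.** *Let $\alpha\le1/2$. Below, $C_K$ depends only on $K$.*

*(a) Let $\ell$ be $K$-regular. If a competitor satisfies $I(\Delta)d_{\tau'}(t_0,\Delta)\le\ell(t_0,\Delta)$ for all $t_0$ and $\Delta$, then $\mathcal K(\ell)\le C_K\alpha$. Conversely, if $\mathcal K(\ell)\le\alpha$, then one allocation serves every $(t_0,\Delta)$ at a cost of at most $\ell(t_0,\Delta)+C_K$.*

*(b) For every competitor $\tau'$, one allocation serves every $(t_0,\Delta)$ at a cost of at most*

$$I(\Delta)\max_{t\le t_0+\Delta^{-2}}d_{\tau'}(t,\Delta)+C,$$

*whenever this quantity is finite.*

By Lemma 3.2, these costs are delay bounds for every unknown $P$ and every $Q$ with $\Delta_Q\ge\Delta$.

The function $L$ is regular. For each $a\in(0,\frac12]$ we have $\mathcal K(L-a\ln H)=\infty$, because $\sum_j(\ln j)^a/(j\ln j\,(\ln\ln j)^2)$ diverges. Thus even the coefficient of $\ln H$ in Theorem 4.2 cannot be lowered. For late shifts, the two sides match to second order without any growth of $n$.

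**Corollary 4.4.** *Fix $\alpha\le1/2$, $\mathcal D_0\in\mathcal G$, and $Q$ with $\Delta_Q>0$ and $\mu_Q\le\bar\Delta$. As $t_0\to\infty$, Algorithm 1 satisfies*

$$I(\mu_Q)\,\mathbb E_{H_1}[\tau-t_0\mid\tau>t_0,\mathcal D_0]\le\ln t_0+\tfrac32\ln\ln t_0+2\ln\ln\ln t_0+O(1).$$

*For every competitor and almost every $\Delta\in(0,\bar\Delta]$, there are infinitely many $t_0$ with*

$$I(\Delta)\,d_{\tau'}(t_0,\Delta)\ge\ln t_0+\tfrac32\ln\ln t_0+\ln\ln\ln t_0.$$

**Gradual Shifts.** A *drift* is a concave nondecreasing function $f:[0,\infty)\to[0,\bar\Delta]$ that is not identically zero. Abrupt shifts and saturating linear ramps are examples. Let $J(m):=\sum_{u=1}^mI(f(u))$. Given $t_0$, let $m$ be the least positive integer with $J(m)\ge H(t_0,f(m))$, and put $\Delta:=f(m)$ and $H:=H(t_0,\Delta)$.

**Theorem 4.5.** *(a) There is one allocation with the following property for all $t_0$ and all drifts $f$. If some $i\in\{1,2\}$ satisfies $\mathbb E[Z^i_{t_0+u}\mid\mathcal F_{t_0+u-1}]\ge f(u)-\Delta/(13H)$ for all $u\ge1$, then*

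$$\mathbb E[(\tau-t_0)_+\mid\mathcal F_{t_0}]\le m+CH^{1/5}/\Delta^2.$$

*(b) Fix $\alpha\le1/2$ and $\Delta\in(0,\bar\Delta]$. For all large $T$ and every competitor, there are $t_0\in[T,2T]$ and a drift $f$ with $f(m)=\Delta$ such that, for independent $X_{t_0+u}\sim Q_{f(u)}$,*

$$\mathbb E[\tau'-t_0\mid\tau'>t_0]\ge m+cH^{1/5}/\Delta^2.$$

The laws in (b) satisfy the hypothesis of (a) when $\mathcal D_0\in\mathcal G$ and $\bar\epsilon\le\Delta/(26H)$. The exponent $1/5$ is therefore sharp.

## 5 Discussion

Restarting each bet at its own time scale gives a detector that is cheaper to run and has a much smaller delay bound than (1). An unknown strength adds $\frac12\ln H$ nats to the threshold $H$, and an unknown concave shape adds order $H^{1/5}$.

**Limitations and Future Work.** Our optimality statements concern the worst shift with a given effect. For a fixed $Q$ with $\mathrm{KL}(Q\|P)>I(\mu_Q)$, the asymptotic constants of Bhattacharyya and Ramdas (2026) and Saha and Ramdas (2026) are smaller. Running such a detector beside ours, each at level $\alpha/2$, keeps both guarantees and adds $O(1)$ nats to ours.

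When neither (b) nor (c) of Theorem 4.2 applies, our upper bound involves $\Delta_Q$ while the lower bounds involve $\mu_Q$. We do not close that gap. The unspecified constants are large, the allocation for drifts is more expensive to compute than Algorithm 1, and we report no experiments.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

The function $\psi''(x)=x^{-2}-(2\sinh(x/2))^{-2}$ is positive and tends to $1/12$ at zero. It decreases on $(0,\infty)$ by Lazarević's inequality $(\sinh y/y)^3>\cosh y$. Hence $\psi'$ is concave, and $x/37\le x\psi'(16)/16\le\psi'(x)\le x/12$ on $[0,16]$.

From $\psi(x)\le x^2/24$ we get $I(\Delta)\ge6\Delta^2$. Also $I(\Delta)=\int_0^\lambda x\psi''(x)\,dx\le\lambda^2/24$, and $I(\Delta)\le I(\bar\Delta)=1.77\ldots$

With $\lambda'=(1-\eta)\lambda$, Taylor's formula gives

$$I(\Delta)-\big(\lambda'\Delta-\psi(\lambda')\big)=\int_{\lambda'}^\lambda(x-\lambda')\psi''(x)\,dx=\eta^2\int_0^\lambda y\,\psi''(\lambda'+\eta y)\,dy.$$

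Since $\lambda'+\eta y\ge y$, this is at most $\eta^2I(\Delta)$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Take the account $(s,\lambda)$ of Definition 3.1. Let $\sigma$ be the first $u$ at which its cumulative log-return over rounds $s+1,\dots,s+u$, on the score under consideration, reaches $r$. Then $\tau\le s+\sigma$. All scores are at most $1/2$, so each log-return is at most $8-\psi(16)<3$. The cumulative log-return is therefore at most $r+3$ up to time $\sigma$.

(a) By Lemma 2.1, each log-return has conditional mean at least

$$(1-1/r)I(\Delta)-37\Delta^2/(13r)\ge\big(1-\tfrac3{2r}\big)I(\Delta).$$

Optional stopping at $\sigma\wedge u$, followed by $u\to\infty$, gives

$$I(\Delta)\,\mathbb E[\sigma\mid\mathcal F_{t_0}]\le\frac{r+3}{1-3/(2r)}\le r+8.$$

Adding $s-t_0\le3/I(\Delta)$ proves (a).

(b) If $t_0\Delta^2<256r$, then $r<256$ and $t_0\Delta^2\le C$, and both claims are trivial. Otherwise $w:=s-t_0\le\Delta^{-2}\le t_0/32$. By symmetry, assume $\mathbb E_QF(X)-\frac12=\mu_Q$, and use the score $Z^3$. Let $\tilde{\mathbb P}$ be the law given $\mathcal D_0$ and $\tau>t_0$. By Proposition 4.1, conditioning on $\tau>t_0$ at most doubles probabilities.

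*A tail bound.* Let $4r/\Delta^2\le u\le t_0/32$ and $T_u:=\sum_{v=1}^uZ^3_{s+v}$. Since $\mathbb EZ^3_t=t_0\mu_Q/t$ for $t>t_0$, we have $\mathbb ET_u\ge\frac{16}{17}u\Delta$. Convexity and Lemma 2.1 give $\psi(\lambda)/\lambda\le\Delta-I(\Delta)/\lambda(\Delta)\le\frac67\Delta$ and $\lambda\ge6\Delta$. So $\sigma>u$ implies

$$T_u<\big(\tfrac67+\tfrac1{24}\big)u\Delta\le\mathbb ET_u-u\Delta/25.$$

Changing one observation changes $T_u$ by at most $u/s$ if its index is at most $s$, and by at most $2$ otherwise. The squares of these bounds sum to at most $5u$. McDiarmid's inequality gives $\tilde{\mathbb P}\{\sigma>u\}\le2e^{-c\Delta^2u}$.

Taking $u=\lfloor t_0/32\rfloor$ proves the second claim. Summing the tail shows that $N:=\sigma\wedge t_0$ satisfies

$$\tilde{\mathbb E}N^2\le Cr^2/\Delta^4+Ct_0^2e^{-c\Delta^2t_0}\le Cr^2/\Delta^4.$$

*The mean.* Let $\gamma(x):=\frac12\mathbb E_Q\operatorname{sign}(X-x)$ and $\Xi_t:=\sum_{v\le t}(\gamma(X_v)-\mathbb E\gamma(X_v))$. By Doob's inequality, $\Xi^*:=\max_{t\le3t_0}|\Xi_t|$ satisfies $\tilde{\mathbb E}(\Xi^*)^2\le Ct_0$. For $s<t\le s+N$,

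$$\mathbb E[Z^3_t\mid\mathcal F_{t-1}]=\frac{t_0\mu_Q+\Xi_{t-1}}t\ge\Delta-\frac{\Delta(w+N)+\Xi^*}{t_0}.$$

Optional stopping and the Cauchy–Schwarz inequality give

$$\Big(1-\frac1r\Big)I(\Delta)\tilde{\mathbb E}N\le r+3+\frac\lambda{t_0}\tilde{\mathbb E}\big[N(\Delta(w+N)+\Xi^*)\big]\le r+3+\frac{Cr^2}{t_0\Delta^2}+\frac{Cr}{\Delta\sqrt{t_0}}.$$

The right-hand side is at most $r+C$. Since $(\tau-t_0)\wedge t_0\le w+N$, the first claim follows. ∎

### B.2 Proof of Lemma 3.3

We have $\sum_{j\ge1}e^{-\varphi(j+16)}\le\int_{16}^\infty e^{-\varphi(x)}dx=1/\ln\ln16<1$, which bounds the total weight. Since $\varphi(17)>3.9$, we have $H_{kj}\ge9$.

Already $H_{kj}\ge5$ implies $r_{kj}\le\frac32H_{kj}$, and hence $G_{kj}<2\sqrt{r_{kj}}\le e\sqrt{H_{kj}}$. So each weight is at least $4e^{-r_{kj}}/\alpha$. The largest grid point below $\lambda(\Delta)$ has relative error at most $1/G_{kj}\le r_{kj}^{-1/2}$, and (3) gives the condition on $s$.

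Finally, (3) and Lemma 2.1 give $t_0\Delta^2\le j\le1+86t_0\Delta^2$ and $|k-\log_2(1/\Delta)|\le2$. These yield the comparison of $H_{kj}$ with $H$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

On $\mathcal G$ we have $Z^1_t\le F(X_t)-\frac12$ and $Z^2_t\le\frac12-F(X_t)$. Under $H_0$, the variable $F(X_t)$ is uniform and independent of $\mathcal F_{t-1}$. So returns on these two scores have conditional mean at most one.

Under $H_0$, the ranks of $X_t$ among $X_1,\dots,X_t$ are independent over $t$ and uniform on $\{1,\dots,t\}$ (Barndorff-Nielsen, 1963). They are also independent of $\mathcal D_0$. The value $Z^3_t+\frac12$ is the midpoint of a uniformly chosen one of $t$ equal parts of $[0,1]$. Jensen's inequality gives $\mathbb Ee^{\pm\lambda Z^3_t}\le e^{\psi(\lambda)}$.

Thus each $M^i_t$, plus the weight of the accounts not yet started, is a nonnegative supermartingale starting from at most one. For $i=3,4$ this holds in the filtration of the ranks. Ville's inequality and a union bound over $i$ finish the proof. ∎

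### C.2 Proof of Theorem 4.2

One of $Z^1,Z^2$ has post-shift conditional mean $\Delta_Q$, and $\Delta_Q\ge\mu_Q-2\bar\epsilon$ on $\mathcal G$. The three delay bounds now follow from Lemmas 3.2 and 3.3. In (a), the inequality $I(\Delta)\ge6\Delta_Q^2$ also holds when $\Delta_Q>\bar\Delta$, because $I(\bar\Delta)>3/2$.

For the comparison, let $B:=\ln((t_0+3)/\alpha)+\ln(40/\Delta_Q^2)$. Then (1) is at least $(20B+192)/\Delta_Q^2$. We have $\varphi(x)\le2\ln x$, $17+86t_0\Delta^2\le22(t_0+3)$ and $18+\log_2(1/\Delta)\le40/\Delta_Q^2$, so $H\le2B+7.6$. Since $H\ge9$, we have $L\le\frac98H$. Therefore $50(L+12)/6\le19B+172$. ∎

### C.3 A Budget Inequality

A *cell* is a tuple $(k,j,r,g)$ of positive integers with $g\le\lceil\sqrt r\rceil$. Its *start* is $s=jh_k$ and its *cost* is $r$. Its *interval* is the $g$-th of $\lceil\sqrt r\rceil$ equal parts of $(b_k,2b_k]$. It *covers* the pairs of block $(k,j)$ whose $\lambda(\Delta)$ lies in this interval.

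Fix a competitor $\tau'$, with $\alpha\le1/2$. Call a cell *fast* if some $\Delta$ with $\lambda(\Delta)$ in its interval satisfies

$$I(\Delta)\,d_{\tau'}(t,\Delta)\le r\qquad\text{for all }t\le s.$$

For each fast cell we fix one such $\Delta$, and write $\lambda=\lambda(\Delta)$ and $I=I(\Delta)$.

**Proposition C.1.** $\displaystyle\sum_{\text{fast cells}}e^{-r}\le C\alpha$.

The proof shares each false alarm among the fast cells that fit the observed path. We show that few cells fit any one path, and that each cell usually fits under its own alternative. We use the standard consequence of data processing that, for laws $\nu,\nu_0$ and an event $E$,

$$\mathrm{KL}(\nu\|\nu_0)\ge\nu(E)\ln(1/\nu_0(E))-\ln2.\tag5$$

**Lemma C.2.** *Every fast cell satisfies $1+\Delta^2s\le e^{Cr}$.*

*Proof.* We use the disjoint-window argument of Liu et al. Let $d:=\lceil2r/I\rceil$ and $q:=\lfloor s/d\rfloor+1$. For some $t\in\{0,d,\dots,(q-1)d\}$, the event $\{t<\tau'\le t+d\}$ has null probability at most $1/q$. Under a shift to $Q_\Delta$ after round $t$, Markov's inequality gives it probability at least $1/4$. By (5), $2r+2\ge dI\ge\frac14\ln q-\ln2$. Finally, $\Delta^2s\le\Delta^2dq\le Crq$. ∎

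Let $S_t:=\sum_{v\le t}(F(X_v)-\frac12)$. For a time $t$ and a fast cell with $s<t$, define, in this subsection only,

$$m:=t-s,\qquad W_u:=S_{s+u}-S_s-\Delta u,\qquad V_v:=S_s-S_{s-v},\qquad Y:=\lambda(S_t-S_s)-m\psi(\lambda).$$

For $R\ge2$, the cell *$R$-fits* at time $t$ if the following hold.

- (F1) $r/R\le1+\Delta^2m\le Rr$.
- (F2) $|r-Y|\le R$.
- (F3) $|W_u|\le\min\{R\sqrt r/\Delta,\ R/\Delta+\Delta u/4\}$ for $0\le u\le m$.
- (F4) $|V_v|\le\min\{R\sqrt v\,(\ln(es/v))^{1/4},\ R/\Delta+\Delta v/4\}$ for $1\le v\le s$.

**Lemma C.3.** *For every path and every $t$, at most $CR^{22}$ fast cells $R$-fit at time $t$.*

*Proof.* Let $A$ be a large absolute constant. Call a fitting cell *low* if $r\le AR^6$, and *high* otherwise.

*Low cells.* There are at most $CR^6$ choices of $r$ and $CR^3$ choices of $g$. By (3), (F1) and Lemma C.2, $1/86\le\Delta^2t\le e^{CR^6}$. This leaves at most $CR^6$ choices of $k$. By (F1) and (3), $0<t-jh_k\le CR^7h_k$. This leaves at most $CR^7$ choices of $j$. The total is at most $CR^{22}$.

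*High cells.* Take two high cells and mark the quantities of the second with primes. Order them so that $v:=s-s'\ge0$. By (F1),

$$\Delta^2m\ge r/(2R),\qquad\Delta'^2m'\ge r'/(2R).$$

By definition, $V_v=\Delta'v+W'_v$. We show in four steps that the two cells are close.

*Step 1: $m\ge m'/2$.* Suppose instead that $v>m'/2$. Then $z:=\Delta'\sqrt v$ satisfies $z^2\ge r'/(4R)\ge1$. Hence $s/v=1+s'/v\le1+\Delta'^2s'\le e^{Cr'}$ by Lemma C.2. Divide $\Delta'v\le|W'_v|+|V_v|$ by $\sqrt v$, and use the first bounds in (F3) and (F4):

$$\frac{\sqrt{r'}}{2\sqrt R}\le z\le\frac{R\sqrt{r'}}z+CR\,r'^{1/4}\le2R^{3/2}+CR\,r'^{1/4}.$$

This forces $r'\le CR^6$, with $C$ independent of $A$. For large $A$ this is a contradiction.

*Step 2: the bets are close.* Writing $S_t-S_s$ in two ways gives $(\Delta-\Delta')m=W'_{m'}-W'_v-W_m$. By (F3) and Step 1,

$$|\Delta-\Delta'|\le\frac{2R^2\Delta}{\sqrt r}+\frac{8R^2\Delta'}{\sqrt{r'}}\le\frac{\Delta+\Delta'}{10},$$

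for large $A$. So $\Delta/\Delta'\in[\frac9{11},\frac{11}9]$. Then (F1) and Step 1 give $\max\{r,r'\}\le CR^2\min\{r,r'\}$. Since $\psi''\ge c$,

$$|\lambda-\lambda'|\le CR^3\Delta/\sqrt{\max\{r,r'\}}.\tag6$$

*Step 3: the starts are close.* The second bounds in (F3) and (F4) give

$$\Delta'v\le R/\Delta+R/\Delta'+(\Delta+\Delta')v/4.$$

Since $(\Delta+\Delta')/4\le\frac59\Delta'$, we get $v\le CR/\Delta^2$ and $|V_v|\le CR/\Delta$.

*Step 4: the costs are close.* We have

$$Y'-Y=\big[\lambda'V_v-v\psi(\lambda')\big]+(\lambda'-\lambda)W_m-m\big[\psi(\lambda')-\psi(\lambda)-(\lambda'-\lambda)\Delta\big].$$

The first term is at most $CR$ in absolute value, by Step 3. The second is at most $CR^4$, by (6) and (F3). The third is at most $m(\lambda'-\lambda)^2/24\le CR^7$, by (6) and (F1). Now (F2) gives $|r-r'|\le CR^7$.

Once one high cell is fixed, any other has at most $C$ choices of $k$, $CR^7$ of $r$, $CR$ of $j$ and $CR^3$ of $g$. So there are at most $CR^{11}$ high cells. ∎

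**Proof of Proposition C.1.** For a fast cell $\chi$, on the event $\{s<\tau'<\infty\}$, let $R_\chi$ be the least $R\in\{2,4,8,\dots\}$ for which $\chi$ $R$-fits at time $\tau'$. Summing Lemma C.3 over powers of two gives, on every path,

$$\sum_\chi R_\chi^{-23}\,\mathbf 1\{s_\chi<\tau'<\infty\}\le C\,\mathbf 1\{\tau'<\infty\}.\tag7$$

Fix $\chi$. Let $\tilde{\mathbb P}$ be the law under a shift to $Q_\Delta$ after round $s$, conditioned on $\tau'>s$. This event has probability at least $1/2$. Evaluate $m$ and $Y$ at $t=\tau'$, so that $Y$ is the log-likelihood ratio at the alarm. Wald's identity gives $\tilde{\mathbb E}Y=I\,\tilde{\mathbb E}m\le r$. Hence $\Gamma:=r-Y$ satisfies $\tilde{\mathbb E}\Gamma\ge0$.

Let $\xi_0$ be the least $R\ge0$ for which (F3) and (F4) hold, and put $\xi:=1+\Delta^2m/r+\xi_0$. We claim that $\tilde{\mathbb E}\xi\le C$. We have $\tilde{\mathbb E}\Delta^2m/r\le1/6$, and the following three bounds control $\xi_0$.

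1. Doob's inequality and Wald's second identity give $\tilde{\mathbb E}\max_{u\le m}W_u^2\le\tilde{\mathbb E}m\le r/\Delta^2$.

2. By Hoeffding's lemma, $\exp\{2\Delta(\pm W_u-\Delta u/4)\}$ are supermartingales. So $\Delta\sup_u(|W_u|-\Delta u/4)$ exceeds $x$ with probability at most $2e^{-2x}$. The same holds for $V$, with an extra factor $2$ for the conditioning.

3. Apply Hoeffding's maximal inequality on each range $s2^{-i-1}<v\le s2^{-i}$. For $x\ge1$, the probability that $|V_v|>x\sqrt v(\ln(es/v))^{1/4}$ for some $v$ is at most $4\sum_{i\ge0}e^{-x^2\sqrt{1+i\ln2}}\le Ce^{-x^2}$.

Next, $Y=Im+\lambda W_m\le C(\Delta^2m+\xi)$. Hence

$$r=\Gamma+Y\le C(1+|\Gamma|)\,\xi\,(1+\Delta^2m).$$

Also $1+\Delta^2m\le\xi r$. So (F1)–(F4) all hold with $R=C(1+|\Gamma|)\xi$, and therefore $R_\chi\le C(1+|\Gamma|)\xi$.

For all real $x$, we have $e^x(1+|x|)^{-23}\ge c(1+x)_+^{24}$. A change of measure and Hölder's inequality now give

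$$
\begin{aligned}
\mathbb E_{H_0}\big[R_\chi^{-23};\,s<\tau'<\infty\big]&\ge\tfrac12e^{-r}\,\tilde{\mathbb E}\big[e^\Gamma R_\chi^{-23}\big]\ge ce^{-r}\,\tilde{\mathbb E}\big[(1+\Gamma)_+^{24}\,\xi^{-23}\big]\\
&\ge ce^{-r}\,\frac{\big(\tilde{\mathbb E}(1+\Gamma)_+\big)^{24}}{(\tilde{\mathbb E}\xi)^{23}}\ge ce^{-r}.
\end{aligned}
$$

Taking null expectations in (7) proves the proposition. ∎

### C.4 Proof of Theorem 4.3

We first turn cells into accounts. Suppose a family of cells satisfies $\sum e^{-r}\le A\alpha$, with $A\ge16$. Choose an integer $q$ with $q^2\ge1+\ln(4Aq)$. Split the interval of each cell into $q$ equal parts. At each left endpoint, open an account with the start of the cell and weight $e^{-r}/(Aq\alpha)$.

These weights sum to at most one. With $r':=r+\ln(4Aq)$, we have $4\le r'\le q^2r$, and each weight equals $4e^{-r'}/\alpha$. The relative mesh is at most $1/(q\sqrt r)\le r'^{-1/2}$. So every pair covered by a cell of cost $r$ is served at cost $r'$.

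(b) Apply this construction to the fast cells, using Proposition C.1. For a pair in block $(k,j)$, (3) gives $jh_k\le t_0+\Delta^{-2}$. The pair is therefore covered by a fast cell of cost $\lceil I(\Delta)\max_{t\le t_0+\Delta^{-2}}d_{\tau'}(t,\Delta)\rceil$.

(a) Consider the rectangle given by $(j-1)h_k\le t\le jh_k$ and $b_k<\lambda(\Delta)\le2b_k$. By Lemma 2.1 and (3), its measure under $\Delta\,dt\,d\Delta$ lies between $c$ and $C$. By concavity of $\psi'$, the value of $\Delta$ varies on it by a factor of at most $2$. So $\ell$ varies on it by at most $K$.

Let $\ell_{kj}$ be the supremum of $\ell$ on this rectangle, rounded up. Then $\mathcal K(\ell)$ is within a factor $C_K$ of

$$\sum_{k,j}\big\lceil\sqrt{\ell_{kj}}\big\rceil e^{-\ell_{kj}},$$

which is the sum of $e^{-r}$ over all cells $(k,j,\ell_{kj},g)$. If a competitor achieves $\ell$, all these cells are fast, and Proposition C.1 applies. If $\mathcal K(\ell)\le\alpha$, we turn these cells into accounts as above. ∎

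### C.5 Proof of Corollary 4.4

On $\{\tau>t_0\}$, write $\tau-t_0=(\tau-t_0)\wedge t_0+(\tau-2t_0)_+$. For large $t_0$, Theorem 4.2(c) bounds the first term, and

$$L(t_0,\mu_Q)=\ln t_0+\tfrac32\ln\ln t_0+2\ln\ln\ln t_0+O(1).$$

Since $\Delta_Q>0$, Lemma 3.2(a) applied at round $2t_0$ gives $\mathbb E[(\tau-2t_0)_+\mid\mathcal F_{2t_0}]=O(\ln t_0)$. By the tail bound of Lemma 3.2(b), the second term contributes $o(1)$.

For the lower bound, let $\phi(t):=\ln t+\frac32\ln\ln t+\ln\ln\ln t$, and suppose the claim fails. Then there are $T\ge16$, $k$, and a set $E\subset(b_k,2b_k]$ of positive outer measure such that $I(\Delta)d_{\tau'}(t,\Delta)\le\phi(t)$ whenever $t\ge T$ and $\lambda(\Delta)\in E$.

Condition on $\tau'>T$, and treat the first $T$ observations as auxiliary randomness. Then $\tau'-T$ is a competitor for the remaining stream, since $\mathbb P_{H_0}\{\tau'<\infty\mid\tau'>T\}\le\alpha$. For this competitor, every cell $(k,j,r_j,g)$ with $r_j:=\lceil\phi(T+jh_k)\rceil$ whose interval meets $E$ is fast.

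For each $j$, the number of such cells is at least a fixed positive multiple of $\sqrt{r_j}$. But $\sqrt{r_j}\,e^{-r_j}$ has order $1/(j\ln j\ln\ln j)$, which is not summable. This contradicts Proposition C.1. ∎

### C.6 Proof of Theorem 4.5

Since $H\ge9$ and $I\le2$, we have $m\ge2$. Concavity gives $f(u)\ge\Delta u/m$ for $u\le m$, and in particular $f(m-1)\ge\Delta/2$. Together with the minimality of $m$, this yields

$$2m\Delta^2\le J(m)\le H+C.\tag8$$

**(a)** By (3), (8) and Lemma 3.3, there is an absolute constant $A$ such that $m\le n_{kj}:=\lceil AH_{kj}h_k\rceil$ whenever $(t_0,\Delta)$ lies in block $(k,j)$.

We use the following result of Guntuboyina and Sen (2013, Theorem 3.1). For $0<\rho\le1$, the concave functions from $[0,1]$ to $[0,1]$ can be covered by $\exp(C\rho^{-1/2})$ balls of radius $\rho$ in $L^2$.

Consider the concave functions from $[0,n_{kj}]$ to $[0,\psi'(2b_k)]$ that are linear between integers. For the difference of two such functions, the sum of squares at the integers is at most six times the integral of the square. Rescale and take $\rho=H_{kj}^{-2/5}$. This gives a subset $\mathcal N_{kj}$ of size at most $\exp(CH_{kj}^{1/5})$ such that every function $g$ in the class has some $\tilde g\in\mathcal N_{kj}$ with

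$$\sum_{u\le n_{kj}}(g(u)-\tilde g(u))^2\le Cn_{kj}b_k^2\rho^2\le CH_{kj}^{1/5}.$$

To define the allocation, split each account of block $(k,j)$ in (4) equally over $\mathcal N_{kj}$. The part labelled $\tilde g$ bets $\lambda(\tilde g(u))$ for $u\le n_{kj}$, and places the original constant bet afterwards.

Given $f$, let $g$ interpolate $\min\{f,\Delta\}$ at the integers. Take the account that served $(t_0,\Delta)$ at cost $r=r_{kj}$, and its part $\tilde g$. This part raises the alarm once its cumulative log-return reaches $H+CH^{1/5}$.

Since $f$ is nondecreasing, the score in round $s+u$ has conditional mean at least $g(u)-\Delta/(13H)$. All bets are at most $2b_k\le74\Delta$. By Lemma 2.1, the log-return in that round has conditional mean at least

$$(1-1/r)\,I(g(u))-I(\Delta)/H-C(g(u)-\tilde g(u))^2\,\mathbf 1\{u\le n_{kj}\}.$$

We have $g\le\Delta$, with equality from $m$ on. So $\sum_{u\le N}I(g(u))\ge H+(N-m)I(\Delta)$ for every $N\ge0$. Let $N$ be the number of bets until the crossing, truncated at an arbitrary constant. Optional stopping gives

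$$(1-1/r)\big[H+(\mathbb EN-m)I(\Delta)\big]-I(\Delta)\,\mathbb EN/H\le H+CH^{1/5},$$

where expectations are conditional on $\mathcal F_{t_0}$. Now $H/r\le C$, $mI(\Delta)\le CH$ by (8), and $1/r+1/H\le2/9$. Therefore $(\mathbb EN-m)I(\Delta)\le CH^{1/5}$. Remove the truncation and add $s-t_0\le\Delta^{-2}$.

**(b)** Put $y:=\ln T$, $m_1:=\lfloor y/\lambda(\Delta)^2\rfloor$, $d:=\lceil y^3\rceil$ and $q:=\lfloor c_1y^{1/5}\rfloor$, where $c_1$ is a small absolute constant. All statements below are for large $T$.

*A family of drifts.* By the Varshamov–Gilbert bound, some $\Omega\subset\{0,1\}^q$ has $|\Omega|\ge e^{q/8}$ and pairwise Hamming distances at least $q/4$. Divide $[0,1]$ into $q$ equal parts. Obtain $g_\omega$ from $2x-x^2$ by replacing the arc with its chord on the parts where $\omega$ equals one. Then $f_\omega(u):=\Delta\,g_\omega(\min\{u/m_1,1\})$ is a drift.

Arc and chord differ by at least $3/(16q^2)$ on the middle half of a part. So for distinct $\omega,\omega'\in\Omega$,

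$$\sum_{u\le m_1}(f_\omega(u)-f_{\omega'}(u))^2\ge c\Delta^2m_1q^{-4}\ge cyq^{-4}.$$

*Choice of $t_0$ and $f$.* By disjointness of windows, some $t_0\in[T,2T]$ has $\mathbb P_{H_0}\{t_0<\tau'\le t_0+d\}\le\alpha d/T$. Let $\tilde{\mathbb P}_0$ be the null law given $\tau'>t_0$. Then $\tilde{\mathbb P}_0\{\tau'\le t_0+d\}\le d/T$.

Let $A_\omega$ be the event that $f_\omega$ is the unique least-squares fit in the family to $(F(X_{t_0+u})-\frac12)_{u\le m_1}$. Under the drift $f_\omega$, Hoeffding's inequality shows that $A_\omega$ fails with probability at most $2^qe^{-cy/q^4}$. This is at most $e^{-q}$ if $c_1$ is small.

The events $A_\omega$ are disjoint. So for some $\omega$, the event $E:=A_\omega\cap\{\tau'\le t_0+d\}$ satisfies $\tilde{\mathbb P}_0(E)\le de^{-q/8}/T$. Take $f=f_\omega$, and let $\tilde{\mathbb P}$ be the corresponding law given $\tau'>t_0$.

We have $J(m_1)\le y/24$. For $u\ge1$ we have $f(u)\ge\Delta/m_1$, so $H(t_0,f(u))=y+O(\ln y)$. Hence $m>m_1$ and $f(m)=\Delta$. By (8), $J(m)\le y+O(\ln y)$ and $m=O(y)$.

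*The delay.* We may assume $\tilde{\mathbb E}(\tau'-t_0)\le y^{3/2}$, since otherwise the claim holds. Then Markov's inequality gives $\tilde{\mathbb P}(E)\ge1-1/y$.

Let $N:=\min\{\max\{\tau'-t_0,m_1\},d\}$. The event $E$ is determined by round $t_0+N$, and the divergence between $\tilde{\mathbb P}$ and $\tilde{\mathbb P}_0$ up to that round is $\tilde{\mathbb E}J(N)$. The function $J$ is affine from $m_1$ on, so (5) gives

$$J(m)+(\tilde{\mathbb E}N-m)I(\Delta)=\tilde{\mathbb E}J(N)\ge(1-1/y)(y+q/8-\ln d)-\ln2.$$

Thus $(\tilde{\mathbb E}N-m)I(\Delta)\ge q/10$.

It remains to compare $N$ with the delay. The likelihood ratio of the first $m_1$ post-shift observations has null second moment at most $e^{m_1\psi(2\lambda(\Delta))}\le T^{1/6}$. By the Cauchy–Schwarz inequality, $\tilde{\mathbb P}\{\tau'-t_0<m_1\}\le(dT^{-5/6})^{1/2}$. Therefore

$$\tilde{\mathbb E}(\tau'-t_0)\ge\tilde{\mathbb E}N-m_1(dT^{-5/6})^{1/2}\ge m+cH^{1/5}/\Delta^2.\qquad∎$$
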